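# The Panel Length Required for Model-Free Inference on Heterogeneous Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how long a panel must be for standard inference on heterogeneous dynamics when no model is specified. Each of $N$ units follows its own stationary process, with strong mixing coefficients bounded by $Ae^{-\lambda m}$. The parameter is the cross-sectional mean of an analytic function of unit-specific moments, such as the mean autocorrelation. The critical number of periods is

$$T^*(N)=\frac{\log N\cdot\log_2\log N}{2\lambda}.$$

Above this length, an explicit estimator that does not use $\lambda$ is asymptotically equivalent to the average of the true unit-specific values. Below it, uniformly root-$N$ consistent estimation is impossible for every nonpolynomial rational function of the mean and autocovariances. The obstacle is identification: with $T$ periods, the largest identified set of such a parameter has width $\exp\{-(\lambda+o(1))T/\log_2T\}$.

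## 1 Introduction

Prices, earnings and productivity differ across units in volatility and persistence as well as in level. Okui and Yanagi (2019) proposed to describe these differences without a model, through the cross-sectional distribution of unit-specific means, autocovariances and autocorrelations. For smooth parameters, their estimator is asymptotically unbiased when $N/T^2\to0$, and their jackknife theorem lets $N/T^2$ have a finite limit. Many panels have far more units than this allows. It therefore matters how much of the requirement comes from the estimator and how much is the price of not specifying a model.

We answer this question, including the leading constant, for stationary and geometrically mixing units. Fix $\eta\in(0,1)$.

When $T\ge(1+\eta)T^*(N)$, estimating the unit-specific quantities has no first-order cost in bias or variance. This holds for every analytic function of finitely many moments. It covers the means, standard deviations and correlations reported by Okui and Yanagi, as well as average regression slopes. Outcomes may be unbounded.

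When $T\le(1-\eta)T^*(N)$, there are two populations that generate exactly the same distribution of the data, but whose mean autocorrelations differ by much more than $N^{-1/2}$. The same threshold applies to every nonpolynomial rational function of the mean and autocovariances.

Both results come from a calculation of how well $T$ periods separate heterogeneity from serial dependence. We also show that, for bounded outcomes, the entire distribution of the unit-specific quantities is identified to within $O(\log T/T)$ in Wasserstein distance, although each unit's own estimation error is of order $T^{-1/2}$.

The form of the threshold can be explained as follows. Reducing the bias to $N^{-1/2}$ calls for products of order $\log N$ nearly independent observations. Separating all of them by gaps of order $\log N$ would use order $(\log N)^2$ periods. Under stationarity, however, the effect of short gaps can be estimated and subtracted. Doing so along a binary tree costs one long gap per level, and the tree has about $\log_2\log N$ levels. For the converse, we construct mixing processes whose $T$-period law is a polynomial of unusually low degree in their mean.

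**Paper organization.** Section 2 discusses earlier work. Section 3 defines the parameters, and Section 4 constructs the estimator. Section 5 states the results, and Section 6 concludes. Appendix A contains all proofs.

## 2 Related studies

The closest work is Okui and Yanagi (2019), whose setting we adopt. Their smooth parameters extend the mean group estimand of Pesaran and Smith (1995); see also Fernández-Val and Lee (2013). Corrections of a fixed order, such as the split-panel jackknife of Dhaene and Jochmans (2015), leave a bias that is a power of $1/T$. They therefore require $T$ to grow as a power of $N$.

Stronger results are available when the outcome distribution is parametric given the unit effect. Dhaene and Weidner (2023) and Bonhomme, Jochmans and Weidner (2024) develop corrections of arbitrary order. Beyhum, Dhaene, Pakel and Weidner (2026) obtain exponentially small bias for average effects, and inference when $T$ grows slightly faster than $\log N$. Tang and Yu (2026) obtain fixed-$T$ identification in a linear random-coefficient model. Our lower bound shows that a bias of order $e^{-cT}$ is unattainable for the mean autocorrelation without a model, and identifies the loss.

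Chernozhukov, Fernández-Val, Hahn and Newey (2013) study how identified sets shrink with $T$ in nonseparable models. For conditionally independent binary observations, Tian, Kong and Valiant (2017), Vinayak, Kong, Valiant and Kakade (2019), and Lee and Kennedy (2026) give optimal rates for the distribution of unit means. In that model, moments up to order $T$ are point identified. Serial dependence removes this property already at order two.

Our proofs borrow several ideas:

- The signed designs apply the sparse-grid combination of Smolyak (1963) recursively.
- Telescoping over sample sizes is the multilevel device used by Blanchet and Glynn (2015).
- Lemma 3 uses the Cantor-type blocking of Merlevède, Peligrad and Rio (2009).
- The symmetric-polynomial bound in Lemma 4 is of the kind studied by Gopalan and Yehudayoff (2020).
- Lemma 5 is a multiscale relative of the measure of Shearer (1985), and uses the usual positivity induction for such measures (Scott and Sokal, 2005).

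## 3 Settings

Unit $i$ draws a stationary law $P_i$ from a *population* $\Pi$, and then draws $(y_{it})$ from $P_i$. We observe periods $1,\dots,T$ for $N$ units. The outcome may be a vector. For a fixed $p\ge0$ and a known measurable map $\phi$, define

$$z_t=\phi(y_t,\dots,y_{t+p})\in\mathbb R^d,\qquad \theta(P)=E_Pz_t,\qquad\theta_i=\theta(P_i).$$

The vectors $\theta_i$ lie in a known compact set $\Theta$. The parameter and its infeasible estimator are

$$G=G(\Pi)=E\,g(\theta_i),\qquad G_N=\frac1N\sum_{i=1}^Ng(\theta_i).$$

**Example 1.** Let $y_t$ be scalar and $z_t=(y_t,y_t^2,y_ty_{t+1},\dots,y_ty_{t+p})$. The mean $\mu$ and the autocovariances $\gamma_0,\dots,\gamma_p$ are polynomials in $\theta$, and conversely. The autocorrelations $\rho_l=\gamma_l/\gamma_0$, $1\le l\le p$, are nonpolynomial rational functions.

**Example 2.** Let $z_t$ collect the products of an outcome and its regressors, which may include lags. If the regressor moment matrix is nonsingular on $\Theta$, the unit-specific least squares slope is analytic in $\theta$. Then $G$ is the mean group estimand, whether or not the regression is correctly specified.

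Two populations are *$T$-equivalent* if they imply the same law for $(y_{i1},\dots,y_{iT})$. No number of units can distinguish them. The width of the largest identified set is

$$D_T(g)=\sup\{|G(\Pi)-G(\Pi')|:\Pi\text{ and }\Pi'\text{ are }T\text{-equivalent}\},$$

where the populations satisfy the assumptions in Section 5.1.

We write $|\cdot|$ for the maximum norm of a vector, the degree of a multi-index, or the size of a set. Throughout,

$$\ell=\log_2T,\qquad W=T/\ell,\qquad\epsilon=1/\log\ell,$$

and $T$ is large.

## 4 Procedures

We construct a statistic $h_T$ from one unit's series and estimate $G$ by

$$\hat G=\frac1N\sum_{i=1}^Nh_T(y_{i1},\dots,y_{iT}).$$

### 4.1 Removing serial dependence

A *pattern* is a list of integers $0=t_1<\dots<t_n$, and its span is $t_n$. A *design* $\sigma$ is a finite real linear combination of patterns of the same size. Let $\|\sigma\|$ be the sum of its absolute weights. To apply $\sigma$ with spacing $s$ to a function of $n$ observations, evaluate the function at dates $1+st_1,\dots,1+st_n$ and take the weighted sum over patterns.

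Let $\star_m$ place one pattern after another, with distance $m$ between the end of the first and the start of the second. Extend it bilinearly. Let $\sigma_{0,r}$ be the one-point pattern for every $r\ge0$, set $\sigma_{j,-1}=0$, and define

$$\Delta_{j,r}=\sigma_{j,r}-\sigma_{j,r-1},\qquad \sigma_{j+1,r}=\sum_{a,a'\ge0,\ a+a'\le r}\Delta_{j,a}\star_{r+1}\Delta_{j,a'}.\tag{1}$$

The patterns of $\sigma_{j,r}$ have $2^j$ points, and $\sigma_{j,0}$ is a single equally spaced pattern. Lemma 2 shows that $\sigma_{j,r}$ behaves much as if all $2^j-1$ gaps had been lengthened by $r$, while the span grows by only $jr$.

### 4.2 Removing nonlinearity bias

Let $\xi_1,\dots,\xi_n$ be vertices of the simplex spanned by $0,e_1,\dots,e_d$, with average $\bar\xi$. For a polynomial $Q$ of degree at most $n$, let $U_nQ$ be its U-statistic. It replaces each monomial $x_{l_1}\cdots x_{l_m}$ by the average of $\xi_{t_1,l_1}\cdots\xi_{t_m,l_m}$ over distinct $t_1,\dots,t_m$. Let $u_\beta$ be $U_n[(\cdot-a)^\beta]$ evaluated at $a=\bar\xi$.

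Take a compact subset $K$ of the simplex and a radius $\varrho\in(0,1]$. Let $F$ be holomorphic on the complex $9\varrho$-neighborhood of $K$ and real at real points. Define

$$f_n=\mathbf 1\{\operatorname{dist}(\bar\xi,K)\le2\varrho\}\sum_{|\beta|\le k_n}\frac{\partial^\beta F(\bar\xi)}{\beta!}u_\beta,\qquad k_n=\lfloor\varrho^3n/200\rfloor.\tag{2}$$

For even $n$, let $\delta_n$ be $f_n$ minus the average of $f_{n/2}$ over all half-samples.

### 4.3 The estimator

Choose $R\in(0,1]$ such that $g$ extends holomorphically to the closed complex $3R$-neighborhood of $\Theta$. With $\nu$ the tail exponent in Assumption 3 below, put

$$B_0=(\log\ell)^{5/\nu},\qquad B_1=\ell^{4/\nu},\qquad B_2=T^{1/\nu}.$$

Let $z_t^{(0)}=z_t\mathbf 1\{|z_t|\le B_0\}$ and $z_t^{(a)}=z_t\mathbf 1\{B_{a-1}<|z_t|\le B_a\}$ for $a=1,2$. Denote their means by $\theta^{(a)}$.

The map $\Psi(x)=(x+B_0\mathbf 1)/(2dB_0)$ sends $z^{(0)}_t$ into the simplex. Given the data, draw independent vertices $\xi_t$ with conditional means $\Psi(z_t^{(0)})$. Let $K$ be the image under $\Psi$ of the closed real $R$-neighborhood of $\Theta$. Set $\varrho=R/(18dB_0)$ and $\bar\theta=\Psi(\theta^{(0)})$. Taylor's formula gives

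$$g(\theta^{(0)}+\theta^{(1)}+\theta^{(2)})=\sum_{\beta,\beta'}F_{\beta\beta'}(\bar\theta)\,(\theta^{(1)})^\beta(\theta^{(2)})^{\beta'},\qquad F_{\beta\beta'}=\frac{\partial^{\beta+\beta'}g}{\beta!\,\beta'!}\circ\Psi^{-1}.\tag{3}$$

We retain the terms with

$$m:=|\beta|\le W/(\log\ell)^4,\qquad m':=|\beta'|\le W/\ell^3.\tag{4}$$

For each retained term, let $n_0$ be the smallest power of two that is at least $\max(\ell^{2/3},m,m')$. Let $n_1$ be the largest power of two that is at most $T/\ell^{3/4}$. For each power of two $n\in[n_0,n_1]$, divide $4n$ observations into $n$ consecutive groups of four, and multiply three factors:

1. The statistic $f_n$ if $n=n_0$, or $\delta_n$ if $n>n_0$. It is built from $F_{\beta\beta'}$ and the values of $\xi$ in the first position of each group.
2. The product $Y$ of the $m$ coordinates of $z^{(1)}$ listed by $\beta$. They are read from the second position of groups $\lfloor n/m\rfloor,2\lfloor n/m\rfloor,\dots,m\lfloor n/m\rfloor$.
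3. The corresponding product $Y'$ of $m'$ coordinates of $z^{(2)}$, read from the third position.

Empty products equal one. Apply $\sigma_{j,r}$ with spacing $s$ to this function, where

$$2^j=4n,\qquad s=\Big\lfloor\frac{\epsilon T}{4n}\Big\rfloor,\qquad r=\Big\lfloor\frac{(1-2\epsilon)W}{s}\Big\rfloor.\tag{5}$$

Let $H_{\beta\beta'}$ be the sum of the results over $n$. Finally, let $h_T$ be the conditional expectation of $\sum H_{\beta\beta'}$ given the data, so that the estimator is not randomized. For bounded $z_t$ and large $T$, only $H_{00}$ is nonzero.

## 5 Asymptotic analysis

### 5.1 Assumptions

Fix $A\ge1$ and $\lambda,\nu>0$. Let $\alpha_P(m)$ be the supremum of $|P(E\cap E')-P(E)P(E')|$ over events $E$ determined by $(y_t)_{t\le0}$ and $E'$ determined by $(y_t)_{t\ge m}$.

**Assumption 1.** The pairs $(P_i,(y_{it})_t)$ are i.i.d. across $i$.

**Assumption 2.** Each $P_i$ is strictly stationary, and $\alpha_{P_i}(m)\le Ae^{-\lambda m}$ for $m\ge1$.

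**Assumption 3.** $P_i(|z_t|>x)\le A\exp(-x^\nu)$ for $x>0$.

**Assumption 4.** $\theta_i\in\Theta$, and $g$ is real analytic on a neighborhood of $\Theta$.

Let $\mathcal P$ be the class of laws allowed by Assumptions 2–4. The population $\Pi$ is an arbitrary distribution on $\mathcal P$.

These conditions are stronger than the polynomial mixing, finite moments and finite differentiability in Okui and Yanagi (2019). The mixing and tail conditions hold for Gaussian ARMA panels whose parameters lie in a compact subset of the stationary and invertible region. For Gaussian AR(1) units with coefficients bounded in absolute value by $\bar\rho<1$, one can take $\lambda=\log(1/\bar\rho)$.

Lower bounds need a sufficiently large class. By the *autocovariance model* we mean Example 1 with the following conditions: $\gamma_0>0$ on $\Theta$; the white-noise point $\theta_0=(0,1,0,\dots,0)$ is interior to $\Theta$; and $A$ exceeds a constant depending only on $(p,\lambda,\nu)$.

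### 5.2 Bias and identification

**Theorem 1.** *Under Assumptions 2–4, as $T\to\infty$,*

$$\sup_{P\in\mathcal P}|E_Ph_T-g(\theta(P))|\le\exp\Big\{-(\lambda-o(1))\frac{T}{\log_2T}\Big\},$$

$$\sup_{P\in\mathcal P}E_P\{h_T-g(\theta(P))\}^2\to0.$$

The statistic does not depend on $A$, $\lambda$ or $N$. The second conclusion is delicate because the weights in (1) grow rapidly. The proof shows that the increments $\delta_n$ shrink faster, even under dependence.

The next theorem shows that the exponent in the bias bound cannot be improved.

**Theorem 2.** *Consider the autocovariance model.*

*(a) Let $g$ be a nonpolynomial rational function whose denominator does not vanish on $\Theta$, or let $g$ be $\log\gamma_0$ or $\sqrt{\gamma_0}$. Then*

$$D_T(g)=\exp\Big\{-(\lambda+o(1))\frac{T}{\log_2T}\Big\}.$$

*(b) If $g$ is a polynomial of degree $k\ge2$ in $\theta$, then*

$$\frac{\lambda}{\lceil\log_2k\rceil}-o(1)\le-\frac{\log D_T(g)}T\le\frac\lambda{\log_2k}+o(1).$$

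**Remark 1.** A single population attains the rate in (a) for all large $T$. Let $\Pi_T^+$ and $\Pi_T^-$ be the equivalent populations in the proof, and mix the $\Pi_T^+$ with weights proportional to $T^{-2}$. Replacing the component $\Pi_T^+$ by $\Pi_T^-$ preserves the $T$-period law, and the factor $T^{-2}$ does not affect the exponent.

### 5.3 The critical panel length

The following is our main result.

**Theorem 3.** *Suppose that Assumptions 1–4 hold. Fix $\eta\in(0,1)$ and let $N\to\infty$.*

*(a) If $T\ge(1+\eta)T^*(N)$, then*

$$\sup_\Pi N\,E(\hat G-G_N)^2\to0.$$

*For each population, $\sqrt N(\hat G-G)\rightsquigarrow\mathcal N(0,\operatorname{Var}g(\theta_i))$. The sample variance of the $N$ values of $h_T$ is consistent for $\operatorname{Var}g(\theta_i)$, and the cross-sectional bootstrap is consistent.*

*(b) If $T\le(1-\eta)T^*(N)$, and the model and $g$ are as in Theorem 2(a), then for all large $N$,*

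$$\inf_{\tilde G}\sup_\Pi\Pr\big(|\tilde G-G|\ge N^{-1/2+\eta/4}\big)\ge\tfrac12,$$

*where the infimum is over all estimators.*

Part (a) applies coordinate by coordinate to vector-valued $g$. The delta method then covers smooth functions of $G$, such as the cross-sectional correlation between $\mu_i$ and $\rho_{1,i}$.

### 5.4 The distribution of heterogeneity

**Theorem 4.** *Suppose that Assumption 2 holds and $|z_t|$ is bounded by a fixed constant. The distributions of $\theta_i$ under any two $T$-equivalent populations are within $C\log T/T$ in 1-Wasserstein distance, where $C$ does not depend on the populations.*

The bound passes to Lipschitz functions of $\theta_i$, and hence to the joint distribution of means, autocovariances and autocorrelations when $\gamma_0>0$ on $\Theta$. The order $1/T$ cannot be improved even for conditionally independent binary outcomes (Tian, Kong and Valiant, 2017). Unknown geometric dependence thus costs at most a logarithm.

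## 6 Conclusion

For stationary, geometrically mixing panels, model-free root-$N$ inference on the mean autocorrelation becomes possible at $\log N\cdot\log_2\log N/(2\lambda)$ periods. Beyond that length, the unit-specific quantities can be treated to first order as if they were observed. Short of it, the identified set can be wider than the sampling error.

**Future work.** The results are asymptotic. Our tuning choices were made for the proofs, the $o(1)$ terms vanish slowly, and we make no claim about performance at particular sample sizes. A practical version of the correction remains to be developed. The window $T/T^*(N)\to1$ and the exact logarithmic factor in Theorem 4 are also left open.

## A Appendix: Proofs and technical lemmas

Section A.1 proves the theorems from the lemmas in Section A.2. Positive constants $c$ and $C$ may change between appearances. All bounds are uniform over $P\in\mathcal P$. We write

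$$\omega_t=(z_t,\xi_t),\qquad q_s=16Ae^{-\lambda(s-p)},\qquad L_s=\tfrac12\log(1/q_s).$$

### A.1 Proofs of theorems

#### A.1.1 Proof of Theorem 1

*Step 1: truncation.* Assumption 3 gives $E|z_t|\mathbf 1\{|z_t|>B\}\le\exp(-B^\nu/2)$ for large $B$. Hence $\bar\theta\in K$, and

$$|\theta^{(1)}|\le e^{-(\log\ell)^5/2},\qquad|\theta^{(2)}|\le e^{-\ell^4/2},\qquad|\theta-\theta^{(0)}-\theta^{(1)}-\theta^{(2)}|\le e^{-T/2}.$$

Apply Cauchy's inequality to $(a,a')\mapsto g(\cdot+a+a')$ with radii $R/2$. On the complex $9\varrho$-neighborhood of $K$, it gives

$$|F_{\beta\beta'}|\le M_{\beta\beta'}:=C(2/R)^{m+m'}.$$

The terms of (3) retained by (4) therefore sum to $g(\theta)+O(e^{-W(\log\ell)/3})$. Also, (4) implies

$$\sum_{\text{retained}}M_{\beta\beta'}B_1^mB_2^{m'}=e^{o(W)}.\tag{6}$$

Note that $\varrho=\ell^{-o(1)}$.

*Step 2: the designs.* In (5), $j\le\ell$. By Lemma 2, the dates used span at most

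$$s(4n+jr)\le\epsilon T+(1-2\epsilon)T<T-p-1,$$

so $h_T$ uses only observed data. Uniformly over $n\le n_1$,

$$s\ge\frac{\epsilon T}{8n}\ge\frac{\epsilon\ell^{3/4}}8,\qquad L_s\ge\ell^{2/3},\qquad r\le\frac{8n}{\epsilon\ell},\qquad s(r+1)\ge(1-2\epsilon)W.$$

Apply Lemma 2 with $w=1/\ell$, so that $b^{4n}\le e^{12n/\ell}=e^{o(W)}$. Since $\log(q_s/w)=-(\lambda-o(1))s$, we obtain

$$\|\sigma_{j,r}\|\le\ell^re^{12n/\ell}\le\exp(n\ell^{-3/4}),\qquad e_{j,r}\le e^{-(\lambda-o(1))W}.\tag{7}$$

*Step 3: bias.* Both $f_n$ and $\delta_n$ are functions of the count vector $\sum\xi_t\in\{0,\dots,n\}^d$. By Lemma 4(a), they are bounded by $CM_{\beta\beta'}$. Extend them by zero to impossible counts and take the discrete Fourier transform on $(\mathbb Z/(n+1)\mathbb Z)^d$. This writes each as a combination of $(n+1)^d$ characters, with coefficients bounded by $CM_{\beta\beta'}$. Every character is a product of unit-modulus functions of the individual $\xi_t$.

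Lemma 2 thus applies term by term. The mean of the level-$n$ statistic differs from the mean of the underlying function under i.i.d. observations by at most

$$CT^dM_{\beta\beta'}B_1^mB_2^{m'}e_{j,r}.$$

Under i.i.d. observations, $E\delta_n=Ef_n-Ef_{n/2}$. The levels therefore sum to $(Ef_{n_1})(\theta^{(1)})^\beta(\theta^{(2)})^{\beta'}$. Lemma 4(b) gives

$$|Ef_{n_1}-F_{\beta\beta'}(\bar\theta)|\le CM_{\beta\beta'}e^{-c\varrho^3n_1},$$

and $\varrho^3n_1/W\to\infty$. There are at most $\ell$ levels. Step 1, (6) and (7) now give the bias bound.

*Step 4: the increments are small.* Fix a pattern. Its $n$ dates for $\xi$ are at least $s$ apart. Apply Lemma 3 to $X_t=\pm v(\xi_{t,l}-\bar\theta_l)$ with $v=\varrho\ell^{-1/3}/4$. Since $\log Ee^{X_t}\le v^2/2$, Markov's inequality gives

$$\begin{aligned}\Pr(|\bar\xi-\bar\theta|>\varrho)&\le2d\exp\big\{-n\big[v\varrho-v^2(\tfrac12+\ell^{1/3})-e^{-L_s}\big]\big\}\\&\le2d\exp(-8n\ell^{-1/2}).\end{aligned}$$

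Use Lemma 4(a) on this event and Lemma 4(c) on its complement. Then

$$\|\delta_n\|_{L^4}\le CM_{\beta\beta'}\exp(-2n\ell^{-1/2}).\tag{8}$$

*Step 5: the tail factors are small.* Fix $J>1$, and suppose $m\ge1$. The dates in $Y$ are separated by at least

$$s'=4s\lfloor n/m\rfloor\ge\frac{\epsilon T}{4m}\ge\frac{\ell(\log\ell)^3}4.$$

Let $X_t=\log\{1+(2J)^8|z^{(1)}_t|^8\}$. Then $0\le X_t\le v=O(\log\ell)$, $\log Ee^{X_t}\to0$, and $\ell v^2/L_{s'}\to0$. Lemma 3, with a power of two in $[m,2m)$, gives $(2J)^{8m}E|Y|^8\le e^{o(m)}$, uniformly in $m$.

The same argument applies to $Y'$. There $v=O(\ell)$ and $s'\ge\epsilon\ell^4/4$, so again $\ell v^2/L_{s'}\to0$. Consequently, for large $T$ and all patterns,

$$\|Y\|_{L^8}\le J^{-m},\qquad\|Y'\|_{L^8}\le J^{-m'}.\tag{9}$$

*Step 6: mean squared error.* By (7)–(9) and the Hölder and Minkowski inequalities, the levels $n>n_0$ of $H_{\beta\beta'}$ have total $L^2$ norm at most

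$$CM_{\beta\beta'}J^{-m-m'}\sum_{n\ge\ell^{2/3}}e^{-n\ell^{-1/2}}=o(1)\,M_{\beta\beta'}J^{-m-m'}.$$

Since $n_0\ell^{-3/4}\le1+m+m'$, level $n_0$ has norm at most $CM_{\beta\beta'}(e/J)^{m+m'}$. For large $J$, summation gives

$$\limsup_{T\to\infty}\ \sup_P\sum_{(\beta,\beta')\ne(0,0)}\|H_{\beta\beta'}\|_{L^2}\le C/J,$$

where $C$ does not depend on $J$. The limit is therefore zero.

It remains to consider level $n_0$ of $H_{00}$. There $n_0\le2\ell^{2/3}$, so $r=0$. The statistic is $f_{n_0}$ at a single set of equally spaced dates. Lemma 1 gives $E|\bar\xi-\bar\theta|^2\le C/n_0$, and Lemma 4(a) then gives

$$\|f_{n_0}-g(\theta^{(0)})\|_{L^2}\le C/(\varrho\sqrt{n_0})\to0.$$

Finally, $g(\theta^{(0)})-g(\theta)\to0$. Conditioning on the data preserves the mean and cannot increase the mean squared error. ∎

#### A.1.2 Proof of Theorem 2

*Upper bounds.* A statistic has the same mean under $T$-equivalent populations. Hence $D_T(g)$ is at most twice the maximal bias of any statistic. Theorem 1 gives the upper bound in (a).

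For (b), truncate $z_t$ at $T^{2/\nu}$, which changes $\theta$ by at most $e^{-T^2/2}$. With $j=\lceil\log_2k\rceil$, every monomial of $g$ is a product of $2^j$ means, some of them means of the constant one. Apply Lemma 2 with $s=\lfloor\sqrt T\rfloor$, $w=1/2$, and the largest $r$ such that $s(2^j+jr)\le T-p-1$. The bias is at most

$$T^C(2q_s)^{r+1}+Ce^{-T^2/2}\le\exp\{-\lambda T/j+O(\sqrt T)\}.$$

*A line of admissible laws.* Take $k\ge2$ such that $\tau=T/(k\log_2k)\ge p$. Let $(x_t)$ be the process of Lemma 5 with mean $\vartheta\in[0,\vartheta_0]$. Let $u_{l,t}$, $0\le l\le p$, be independent symmetric signs that are independent of $(x_t)$. For small fixed constants $a,b_0,\dots,b_p$, define

$$\sqrt{p+1}\,y_t=ax_t+\Big(1+b_0x_t-a^2-\sum_{l=1}^pb_l^2\Big)^{1/2}u_{0,t}+\sum_{l=1}^p(u_{l,t}+b_lx_tu_{l,t+l}).$$

Lemma 5 gives $Ex_tx_{t+l}=0$ for $1\le l\le p$. Direct calculation then yields

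$$\theta=\theta_0+\vartheta v,\qquad v=\Big(\frac a{\sqrt{p+1}},\frac{b_0}{p+1},\dots,\frac{b_p}{p+1}\Big).$$

Thus $v$ can be any sufficiently small vector.

This process is stationary and bounded. For $m>p$, its past and future involve disjoint sets of signs, so conditioning on the signs gives $\alpha_y(m)\le e^{-\lambda m}$. For $m\le p$, we have $\alpha_y(m)\le1\le Ae^{-\lambda m}$ when $A$ is large. Its law therefore belongs to $\mathcal P$.

The conditional law of $(y_1,\dots,y_T)$ given $(x_1,\dots,x_T)$ does not involve $\vartheta$. Hence the law of $(y_1,\dots,y_T)$ is a polynomial in $\vartheta$ of degree less than $k$.

Put $f(\vartheta)=g(\theta_0+\vartheta v)$. Let $\mathcal E_k$ be the uniform distance on $[0,\vartheta_0]$ from $f$ to the polynomials of degree less than $k$. By Chebyshev's alternation theorem, there are two finitely supported probability measures on this interval whose moments agree through order $k-1$ and whose integrals of $f$ differ by $2\mathcal E_k$. They define $T$-equivalent populations, so

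$$D_T(g)\ge2\mathcal E_k,\qquad \vartheta_0^k=(8T^2)^{-k}e^{-\lambda T/\log_2k}.\tag{10}$$

*Polynomials, logarithms and square roots.* Taking the $k$th difference of $f$ with step $\vartheta_0/k$ shows that

$$\mathcal E_k\ge\{\vartheta_0/(2k)\}^k\min_{[0,\vartheta_0]}|f^{(k)}|.\tag{11}$$

For (b), let $k$ be the degree of $g$ and choose $v$ outside the zero set of its highest homogeneous part. Then $f^{(k)}$ is a nonzero constant, and (10)–(11) give the result.

For (a), take $k=\lfloor T/\ell^3\rfloor$. Then $\tau\sim\ell^2$, $\log_2k\sim\ell$, and $k\log T=o(W)$. If $g$ is $\log\gamma_0$ or $\sqrt{\gamma_0}$, let only $b_0$ be nonzero. Then $|f^{(k)}|\ge c^k$, and (10)–(11) give $D_T(g)\ge e^{-(\lambda+o(1))W}$.

*Rational functions.* If $g$ is rational and not a polynomial, its Taylor series at $\theta_0$ has infinitely many nonzero homogeneous parts. Choose $v$ outside their zero sets, whose union has measure zero. Then $f=f_1/f_2$ in lowest terms, where $f_2$ has a complex root $\zeta$ and $f_1(\zeta)\ne0$.

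For any polynomial $Q$ of degree less than $k$, the polynomial $f_1-f_2Q$ has degree at most $k+C$ and equals $f_1(\zeta)$ at $\zeta$. Bernstein's growth inequality states that a polynomial of degree $n$ bounded by one on $[-1,1]$ has modulus at most $(1+2|x|)^n$ at any $x\in\mathbb C$. After rescaling the interval, it gives

$$|f_1(\zeta)|\le(C/\vartheta_0)^{k+C}\sup_{[0,\vartheta_0]}|f_1-f_2Q|.$$

Hence $\mathcal E_k\ge c(\vartheta_0/C)^{k+C}=e^{-(\lambda+o(1))W}$. ∎

#### A.1.3 Proof of Theorem 3

If $T\sim aT^*(N)$ with $a>0$, then $\lambda T/\log_2T\sim(a/2)\log N$.

For (a), let $\zeta_i=h_T(y_{i1},\dots,y_{iT})-g(\theta_i)$. Since $T/\log_2T$ is increasing, Theorem 1 gives $|E\zeta_i|\le N^{-(1+\eta)/2+o(1)}$ and $E\zeta_i^2\to0$, uniformly in $\Pi$. By independence,

$$NE(\hat G-G_N)^2\le E\zeta_i^2+N(E\zeta_i)^2\to0.$$

The central limit theorem for the bounded variables $g(\theta_i)$ gives the limiting law.

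Moreover, $N^{-1}\sum\zeta_i^2\to0$ in probability. This proves consistency of the sample variance. It also shows that the contribution of the $\zeta_i$ to the centered, root-$N$ scaled bootstrap mean has vanishing conditional variance. Bootstrap consistency thus reduces to that for a mean of bounded i.i.d. variables.

For (b), $D_T(g)$ is nonincreasing in $T$. Theorem 2(a), applied at $\lfloor(1-\eta)T^*(N)\rfloor$, gives $D_T(g)\ge N^{-(1-\eta)/2-o(1)}$. So there are two populations with the same data distribution whose parameters differ by more than $2N^{-1/2+\eta/4}$. An estimate cannot be within $N^{-1/2+\eta/4}$ of both. One of the two error probabilities is therefore at least $1/2$. ∎

#### A.1.4 Proof of Theorem 4

Rescale so that $|z_t|\le1$. Let $F$ be 1-Lipschitz on $[-1,1]^d$ with $F(0)=0$. Jackson's theorem gives a polynomial $Q$ of degree at most $k$ with $|F-Q|\le C/k$ on the cube. Expansion in products of Chebyshev polynomials shows that the absolute monomial coefficients of $Q$ sum to at most $C^k$.

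Take $k=\lfloor c_0W\rfloor$ and $2^j\in[k,2k)$. Apply Lemma 2 to each monomial with $s=\lfloor T/2^{j+2}\rfloor$, $r=\lfloor W/(2s)\rfloor$ and $w=1/2$. The dates span at most $3T/4$. The resulting estimator of $Q(\theta)$ has bias at most

$$C^k(2q_s)^{r+1}3^{2k}\le(9C)^ke^{-\lambda W/4}\le e^{-\lambda W/8}$$

for a small constant $c_0>0$. Thus the values of $EF(\theta_i)$ under two $T$-equivalent populations differ by at most $C/W$. Kantorovich–Rubinstein duality completes the proof. ∎

### A.2 Technical lemmas

**Lemma 1.** *Suppose that Assumption 2 holds, $q_s<1$ and $m\ge1$. Let $X$ and $X'$ be complex functions, bounded by one, of $(\omega_u)_{u\le t}$ and $(\omega_u)_{u\ge t+ms}$, respectively. Then $|EXX'-EX\,EX'|\le q_s^m$.*

*Proof.* Given the outcomes, $X$ and $X'$ are independent. Their conditional means depend on $(y_u)_{u\le t+p}$ and $(y_u)_{u\ge t+ms}$, respectively. The covariance of two real variables bounded by one is at most four times the mixing coefficient (Ibragimov, 1962). Separating real and imaginary parts gives the bound $16Ae^{\lambda p}e^{-\lambda ms}\le q_s^m$. ∎

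**Lemma 2.** *Suppose that Assumption 2 holds. Let $q_s\le w<1$ and $b=(1+w)/(1-w)$. For complex functions $\varphi_1,\dots,\varphi_{2^j}$ bounded by one, put*

$$M(t_1,\dots,t_{2^j})=E\prod_l\varphi_l(\omega_{1+st_l}),$$

*and extend $M$ linearly to designs. Let $e_{j,r}$ be the supremum of $|M(\sigma_{j,r})-\prod_lE\varphi_l|$ over such functions. Every pattern in $\sigma_{j,r}$ has span at most $2^j-1+jr$, and*

$$\|\sigma_{j,r}\|\le w^{-r}b^{2^j},\qquad e_{j,r}\le(q_s/w)^{r+1}b^{2^j}.$$

*Proof.* By induction, a pattern in (1) has span at most

$$2(2^j-1)+j(a+a')+r+1\le2^{j+1}-1+(j+1)r.$$

Put $V_j=\sum_{r\ge0}\|\Delta_{j,r}\|w^r$ and $N_{j,r}=\sum_{a+a'\le r}\|\Delta_{j,a}\|\|\Delta_{j,a'}\|$. Then $\|\sigma_{j+1,r}\|\le N_{j,r}$ and $\sum_rN_{j,r}w^r=V_j^2/(1-w)$. Hence $V_{j+1}\le bV_j^2$. Since $V_0=1$, we have $V_j\le b^{2^j-1}$. The norm bound follows from $\sigma_{j,r}=\sum_{a\le r}\Delta_{j,a}$.

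For the error bound, let $M_1$ and $M_2$ be the functionals for the first and second halves of a list of $2^{j+1}$ functions. Let $\zeta_1$ and $\zeta_2$ be the corresponding products of means. By stationarity and Lemma 1, $M(\sigma_{j+1,r})$ is within $q_s^{r+1}N_{j,r}$ of

$$\sum_{a=0}^rM_1(\Delta_{j,a})M_2(\sigma_{j,r-a})=\zeta_2M_1(\sigma_{j,r})+\sum_{a=0}^rM_1(\Delta_{j,a})\{M_2(\sigma_{j,r-a})-\zeta_2\}.$$

With the convention $e_{j,-1}=1$, we have $|M_1(\Delta_{j,a})|\le e_{j,a}+e_{j,a-1}$. Therefore

$$e_{j+1,r}\le e_{j,r}+\sum_{a=0}^r(e_{j,a}+e_{j,a-1})e_{j,r-a}+q_s^{r+1}N_{j,r}.$$

Let $E_j=\sum_{r\ge0}e_{j,r}(w/q_s)^{r+1}$. Since $w/q_s\ge1$, summation gives

$$E_{j+1}\le E_j+(1+2E_j)E_j+\frac{w}{1-w}V_j^2.$$

Equivalently, $1+2E_{j+1}\le(1+2E_j)^2+(b-1)V_j^2$. Starting from $E_0=0$, induction gives $1+2E_j\le b^{2^j-1}$, which implies the claim. ∎

**Lemma 3.** *Suppose that Assumption 2 holds and $q_s<1$. Let $X_t=X(\omega_t)$ be real, with $|X_t|\le v$ and $EX_t\ge0$. If $I$ contains at most $2^j$ dates, any two at least $s$ apart, then*

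$$\log E\exp\Big(\sum_{t\in I}X_t\Big)\le2^j\Big(\log Ee^{X_1}+\frac{jv^2}{L_s}+e^{-L_s}\Big).$$

*Proof.* Let $\Lambda(m)\ge0$ be the supremum of the left side over such sets with at most $m$ dates. Consider a set with at most $2m$ dates. Keep the first $m$, discard the next $a=\lfloor2vm/L_s\rfloor$, and keep the rest; the later pieces may be short or empty. By Lemma 1, the exponential moment is at most

$$e^{va}\big(e^{2\Lambda(m)}+q_s^{a+1}e^{2vm}\big)\le e^{va}\big(e^{2\Lambda(m)}+e^{-L_s}\big).$$

Thus $\Lambda(2m)\le2\Lambda(m)+2mv^2/L_s+e^{-L_s}$. Divide by $2m$ and sum over $m=1,2,4,\dots,2^{j-1}$. ∎

**Lemma 4.** *In (2), suppose that $|F|\le1$ on the complex $9\varrho$-neighborhood of $K$. The following hold with constants depending only on $d$.*

*(a) $|f_n|\le C$, and $|f_n-F(a)|\le C\varrho^{-1}(n^{-1/2}+|\bar\xi-a|)$ for every $a\in K$.*

*(b) If the $\xi_t$ are i.i.d. with mean $a\in K$, then $|Ef_n-F(a)|\le Ce^{-c\varrho^3n}$.*

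*(c) If $\operatorname{dist}(\bar\xi,K)\le\varrho$, then $|\delta_n|\le Ce^{-c\varrho^3n}$.*

*Proof.* Let $|\beta|=m\in[1,n]$. The coefficient of $\zeta^\beta$ in $\prod_t\{1+\zeta\cdot(\xi_t-\bar\xi)\}$ is $n!\,u_\beta/\{(n-m)!\,\beta!\}$. We have $|1+x|\le\exp(\operatorname{Re}x+|x|^2/2)$ and $\sum_t(\xi_t-\bar\xi)=0$. The product therefore has modulus at most $e^{2nv^2}$ when $|\zeta|\le v$. Cauchy's inequality with $v=\sqrt{m/(4n)}$ gives

$$|u_\beta|\le\binom nm^{-1}v^{-m}e^{2nv^2}\le(4em/n)^{m/2}.\tag{12}$$

In particular, $|u_\beta|\le(\varrho/4)^{|\beta|}$ when $|\beta|\le k_n$.

For a holomorphic $\Phi$, write $\mathcal L\Phi=\sum_{|\beta|\le k_n}\partial^\beta\Phi(\bar\xi)u_\beta/\beta!$. Its $\beta$ term is at most $4^{-|\beta|}$ times the supremum of $|\Phi|$ on the polydisc of radius $\varrho$ about $\bar\xi$. Hence $|f_n|\le C$.

By (12), the nonconstant terms in (2) have total size at most

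$$\sum_{\beta\ne0}\{4e|\beta|/(n\varrho^2)\}^{1/2}\,4^{1-|\beta|}\le C/(\varrho\sqrt n).$$

If $|\bar\xi-a|\le\varrho$, the second claim in (a) follows from this and Cauchy's bound on the gradient of $F$. Otherwise it follows from boundedness.

Now let $a$ be a point of the simplex within $\varrho$ of $K$. Let $Q$ be the Taylor polynomial of $F$ at $a$ of degree $k_n$. Its coefficients are bounded by $(8\varrho)^{-|\beta|}$. Thus $|F-Q|\le C2^{-k_n}$ on the polydisc of radius $2\varrho$ about $a$, and $|U_nQ|\le C\varrho^{-k_n}$ for every sample. Since $\mathcal LQ=U_nQ$,

$$|f_n-U_nQ|\le C2^{-k_n}+C\varrho^{-k_n}\mathbf 1\{|\bar\xi-a|>\varrho\}.$$

Suppose that the sample is i.i.d. with mean $a$, or is drawn without replacement from a finite list with mean $a$. In either case, the inequality of Hoeffding (1963) gives $\Pr(|\bar\xi-a|>\varrho)\le2de^{-2n\varrho^2}$. Because $k_n\log(1/\varrho)\le n\varrho^2$,

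$$E|f_n-U_nQ|\le Ce^{-c\varrho^3n}.\tag{13}$$

In the i.i.d. case, $EU_nQ=Q(a)=F(a)$. This proves (b).

For (c), apply (13) to a random half-sample of the given $n$ points, taking $a$ to be their mean. The average of $U_{n/2}Q$ over half-samples is $U_nQ$. This is the sum in (2) stopped at degree $k_{n/2}$. It differs from $f_n$ by at most $\sum_{|\beta|>k_{n/2}}4^{-|\beta|}\le Ce^{-c\varrho^3n}$. ∎

**Lemma 5.** *Let $T,k\ge2$ be integers, and set*

$$\tau=\frac{T}{k\log_2k},\qquad\vartheta_0=\frac{e^{-\lambda\tau}}{8T^2}.$$

*For each $|\vartheta|\le\vartheta_0$ there is a stationary process $x_t\in\{-1,1\}$ with the following properties.*

*(a) $Ex_t=\vartheta$, and $Ex_tx_{t+l}=0$ whenever $1\le l\le2\tau$ and $l<T$.*

*(b) The law of $(x_1,\dots,x_T)$ is a polynomial in $\vartheta$ of degree less than $k$.*

*(c) $\alpha_x(m)\le e^{-\lambda m}$ for all $m\ge1$.*

*Proof. Step 1: sparse sets are long.* Call a finite set $I\subset\mathbb Z$ *crowded* if $|I|\ge2$ and every gap between consecutive points is at most $\tau|I|$. Call a set *sparse* if it has no crowded subset. Let $\chi(I)$ be the indicator that $I$ is sparse.

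A sparse set with $n\ge1$ points has span at least $\tau n\log_2n$. This is trivial for $n=1$. For $n\ge2$, the largest gap exceeds $\tau n$ and splits the set into sparse sets of sizes $n'$ and $n''$. By induction and convexity, the span is at least

$$\tau n+\tau n'\log_2n'+\tau n''\log_2n''\ge\tau n\log_2n.$$

Hence every sparse subset of $\{1,\dots,T\}$ has fewer than $k$ points.

*Step 2: cumulants.* Define translation-invariant numbers $c_I$, for nonempty $I$, by the triangular system

$$\chi(I)=\sum_{\pi\text{ a partition of }I}\ \prod_{J\in\pi}c_J.\tag{14}$$

Möbius inversion gives $c_I=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{J\in\pi}\chi(J)$. A set of size $n$ has at most $n^n$ ordered partitions, so $|c_I|\le|I|^{|I|}$.

Suppose that $|I|\ge2$ and $I$ is not crowded. Split it into $I_-$ and $I_+$ at a gap larger than $\tau|I|$. No crowded subset of $I$ meets both sides. Thus $\chi(J)=\chi(J\cap I_-)\chi(J\cap I_+)$ for every $J\subset I$. Setting $c_J=0$ for sets that meet both sides, and keeping the other values, therefore solves (14) on all subsets of $I$. By uniqueness, $c_I=0$.

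Set $\kappa_I=c_I\vartheta^{|I|}$ if $I$ has span less than $T$, and $\kappa_I=0$ otherwise. Then

$$|\kappa_I|\le\{e^{-\lambda\tau}/(8T)\}^{|I|}.\tag{15}$$

*Step 3: existence.* Write $x_I=\prod_{t\in I}x_t$. For finite $S\subset\mathbb Z$, define

$$Z_S(x)=\sum_{\mathcal F}\prod_{I\in\mathcal F}\kappa_Ix_I,$$

where $\mathcal F$ ranges over families of disjoint nonempty subsets of $S$, including the empty family. For $t\in S$,

$$Z_S=Z_{S\setminus\{t\}}+\sum_{t\in I\subset S}\kappa_Ix_IZ_{S\setminus I}.\tag{16}$$

We show by induction on $|S|$ that $Z_S\ge Z_{S\setminus\{t\}}/2>0$. The induction hypothesis gives $Z_{S\setminus I}\le2^{|I|-1}Z_{S\setminus\{t\}}$ in (16). At most $(2T)^{n-1}$ sets of size $n$ and span less than $T$ contain $t$. By (15), the absolute value of the sum in (16) is at most

$$Z_{S\setminus\{t\}}\sum_{n\ge1}(4T)^{n-1}(8T)^{-n}\le Z_{S\setminus\{t\}}/2.$$

This completes the induction.

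Averaging (16) over $x_t=\pm1$ gives $Z_{S\setminus\{t\}}$. The $Z_S$ are thus consistent, translation-invariant densities with respect to independent symmetric signs. Kolmogorov's theorem provides a stationary process. By (14),

$$Z_{\{1,\dots,T\}}(x)=\sum_{I\subset\{1,\dots,T\}}\chi(I)\,\vartheta^{|I|}x_I.$$

This proves (a), and together with Step 1 it proves (b).

*Step 4: mixing.* Let $S_-\subset(-\infty,0]$ and $S_+\subset[m,\infty)$ be finite. Call $I\subset S_-\cup S_+$ *crossing* if it meets both sets and $\kappa_I\ne0$. A crossing set is crowded and has a gap of at least $m$, so $\tau|I|\ge m$. It also lies in $(-T,T)$. By (15),

$$\sum_{I\text{ crossing}}2^{|I|}|\kappa_I|\le e^{-\lambda m}\sum_{n\ge2}(2T)^n2^n(8T)^{-n}=\tfrac12e^{-\lambda m}.$$

Group the families in $Z_{S_-\cup S_+}$ by their crossing members. If these members have union $U$, the remaining members contribute

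$$Z_{S_-\setminus U}Z_{S_+\setminus U}\le2^{|U|}Z_{S_-}Z_{S_+}.$$

The families with no crossing member contribute exactly $Z_{S_-}Z_{S_+}$. Therefore

$$\left|\frac{Z_{S_-\cup S_+}}{Z_{S_-}Z_{S_+}}-1\right|\le\exp\big(\tfrac12e^{-\lambda m}\big)-1\le e^{-\lambda m}.$$

This proves (c) for cylinder events, and approximation extends it to all past and future events. ∎
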